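# Approximate Dynamic Programming for Input-Constrained Linear Systems: Costate Networks of Size Polynomial in the Dimension and Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate dynamic programming (ADP) replaces the long horizon of model predictive control (MPC) by one step and an approximate cost-to-go. For linear systems with input constraints and no state constraints, we prove that networks of polynomial size can do this if they act on the costate instead of the state. For $n$ states, horizon $N$ and accuracy $\varepsilon$, a randomized algorithm builds convex piecewise quadratic networks with $\tilde O(\kappa n^2\varepsilon^{-2}\log^4N)$ units in total, where $\kappa$ is the eccentricity of the input set. Their conjugates give periodic terminal costs that satisfy the Bellman inequality exactly. The resulting horizon-one controller stabilizes $1-\varepsilon$ times the $N$-step stabilizable set. Its input energy is at most $1/(1-\varepsilon)$ times the $N$-step optimum for an input set shrunk by $1-\varepsilon$. For symmetric box constraints and no eigenvalue on the unit circle, a dynamic controller removes the dependence on the horizon altogether. In contrast, the state-space network of He et al. can need $e^{\Omega(n)}$ units to certify any fixed fraction of the stabilizable set by a sublevel set.

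## 1 Introduction

### 1.1 Background

MPC handles constraints by optimizing over a horizon. For slow plants, the horizon needed to cover most of the stabilizable set can be exponential in the number of digits of the model. Explicit MPC [2] moves the work offline, but may have to store exponentially many regions.

ADP aims to avoid both costs. Chakrabarty et al. [3] use quadratic value functions and linear policies. He, Shi, van den Boom and De Schutter [1] use the convex piecewise quadratic (PWQ) network
$$\hat J(x)=x^\top Px+\sum_{i=1}^M r_i\,(w_i^\top x+b_i)_+^2,\qquad P\succ0,\ r_i\ge0,\ b_i\le0, \tag{1}$$
as the terminal cost of a one-step problem. Other convex surrogates are studied in [4].

The stability test in [1] requires a relative error below the reciprocal of $\sup \hat J(x)/(x^\top Qx)$, where $Q$ is the state weight. This is demanding precisely when the plant is slow, and no bound on $M$ is given. Li and You [5] obtain a priori size bounds for policy networks, but these are exponential in $n$. Exponential lower bounds are known for piecewise linear convex networks that solve combinatorial problems [6,7].

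Methods based on convex duality [8], the Hopf formula [9] or zonotopes [10] scale well with $n$. For general linear dynamics, however, they keep one term per time step. Move blocking [11] reduces the number of terms, but an input held constant over a long block has little effect on an oscillating mode. To our knowledge, no existing scheme guarantees a nearly maximal domain of attraction with a size polynomial in both $n$ and $\log N$.

### 1.2 Novelties and contributions

We keep the one-step problem and the single PWQ hidden layer of [1], but approximate the convex conjugate of the cost. The contributions are as follows.

(1) For input-constrained systems, we construct networks whose size and arithmetic construction cost are polynomial in the dimensions, $\kappa$, $1/\varepsilon$ and $\log N$ (Theorem 1). No MPC problem is solved to generate data.

(2) The resulting periodic controller is recursively feasible, stabilizing on nearly the whole $N$-step stabilizable set, and nearly optimal in input energy (Theorem 2). A relative error of order $\varepsilon/\log N$ per approximation is enough.

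(3) For symmetric box constraints and no eigenvalue on the unit circle, a dynamic controller needs only one network, of polynomial width independent of the plant and the horizon (Theorem 3).

(4) Networks of the form (1) can need exponential width to certify a fixed fraction of the stabilizable set by a sublevel set (Theorem 4). With a running state cost, approximating the optimal cost for a horizon given in binary is NP-hard (Proposition 1).

Several tools are borrowed. Sparsification of zonotopes and of Huber-type sums is developed in [12–14], and Lemma 2 is an elementary variant for vector-valued units. Its "keep bundles, halve the rest" scheme follows [18]. Binary merging is due to Bentley and Saxe [15], and horizon doubling appears in Riccati solvers [16] and sub-goal planning [17]. The new step in (1) and (2) is to nest one-sided approximations along a binary counter, so that they satisfy the Bellman inequality without error.

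## 2 Preliminaries

**Notations:** $|\cdot|$ is the Euclidean norm and $\mathbb B$ its unit ball. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $s_+=\max\{s,0\}$, and $\operatorname{sat}$ clips each entry to $[-1,1]$. The conjugate of $f$ is $f^\#(y)=\sup_p\{p^\top y-f(p)\}$.

### 2.1 Constrained optimal control and MPC

Consider
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U\subset\mathbb R^m. \tag{2}$$

**Assumption A1:** $(A,B)$ is stabilizable, $\mathcal U$ is a polytope with $\mathbb B\subseteq\mathcal U\subseteq\kappa\mathbb B$, and the input cost is $\frac12|u|^2$.

Any cost $u^\top Ru$ with $R\succ0$, and any polytope with the origin in its interior, take this form after changing input coordinates and rescaling the cost. For the unit box, $\kappa=\sqrt m$.

Let $\mathcal S$ be the invariant subspace of the eigenvalues of $A$ in the open unit disc. Let $\Pi$ be the spectral projection onto the complementary invariant subspace. Define
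$$J_N^*(x)=\min\Big\{\tfrac12\sum_{t<N}|u_t|^2:\ x_0=x,\ u_t\in\mathcal U,\ x_N\in\mathcal S\Big\}. \tag{3}$$
Its domain $X_N$ is the $N$-step stabilizable set, and $J_N^*$ is nonincreasing in $N$. The union $\bar X$ of all $X_N$ is the maximal stabilizable set.

For example, $x^+=ax+u$ with $a>1$ and $|u|\le1$ gives $X_N=(1-a^{-N})\operatorname{cl}\bar X$. Covering half of $\bar X$ then requires $N\ge\ln2/\ln a$.

### 2.2 Problem formulation

We seek convex terminal costs with three features:

- (F1) They satisfy the Bellman inequality at every state.
- (F2) They are finite on $(1-\varepsilon)X_N$ and nearly as small as $J_N^*$.
- (F3) Their size is polynomial in $n$, $1/\varepsilon$ and $\log N$.

## 3 ADP design for the input-constrained problem

### 3.1 Design of the network in costate space

The activation is
$$\psi(s)=\max_{u\in\mathcal U}\{s^\top u-\tfrac12|u|^2\}=\tfrac12|s|^2-\tfrac12\operatorname{dist}(s,\mathcal U)^2 .$$
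A *costate network* with $M$ units is a function
$$\Phi(p)=\sum_{i=1}^M r_i\,\psi(G_i^\top p),\qquad r_i>0,\quad G_i\in\mathbb R^{n\times m}.$$
It is convex, continuously differentiable and PWQ. If $\mathcal U$ is a box, $\Phi$ is a quadratic form minus $2mM$ squared rectifier units. This is architecture (1) with the sign of the hidden layer reversed.

**Lemma 1.** *Every costate network satisfies*
$$\Phi^\#(y)=\min\Big\{\tfrac12\sum_i r_i|v_i|^2:\ \sum_i r_iG_iv_i=y,\ v_i\in\mathcal U\Big\}, \tag{4}$$
$$(c\Phi)^\#(y)=c\,\Phi^\#(y/c)\ \ge\ \Phi^\#(y)/c\qquad(0<c\le1). \tag{5}$$

**Proof.** The right side of (4) is proper and convex, and it is closed because $\mathcal U$ is compact. Its conjugate is $\Phi$, which gives (4). The equality in (5) follows from the definition of the conjugate. Replacing each $v_i$ by $cv_i$ in (4) gives $\Phi^\#(y)\le c^2\Phi^\#(y/c)$, which is the inequality. ∎

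In particular, the exact network
$$\Phi_N(p)=\sum_{t<N}\psi\big((A^tB)^\top p\big)$$
satisfies $J_N^*(x)=\min\{\Phi_N^\#(y):A^Nx+y\in\mathcal S\}$. It has $N$ units, and the task is to compress it without losing (F1).

Let $H$ be the Huber function: $H(\sigma)=\sigma^2/2$ on $[0,1]$ and $H(\sigma)=\sigma-\frac12$ for $\sigma\ge1$. The map $\sigma\mapsto H(\sqrt\sigma)$ is concave and vanishes at zero, so it is subadditive. We also have
$$H(|s|)\le\psi(s)\le\kappa^2H(|s|/\kappa)\le\kappa H(|s|), \tag{6}$$
$$c\,\psi(s)\le\psi(cs)\le c\,\psi(s)+c\kappa^2/2\qquad(c\ge1). \tag{7}$$
Here (6) follows from A1 and convexity of $H$. Inequality (7) follows from convexity and from $0\le\max_{u\in\mathcal U}s^\top u-\psi(s)\le\kappa^2/2$.

### 3.2 Network construction

**Lemma 2 (Halving).** *Let $\phi(p)=\sum_{i=1}^{\nu}\psi(G_i^\top p)$ with $\nu\le N$. Let $\eta,\delta'\in(0,\frac12)$ and*
$$\ell=\left\lceil\frac{96\kappa}{\eta^2}\Big(n\ln\frac{312\kappa}{\eta}+\ln\frac{4+2\log_2(N\kappa^2/\eta)}{\delta'}\Big)\right\rceil .$$
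*There is a randomized procedure that keeps at most $2n\ell$ units unchanged, deletes half of the others, and doubles the weights of the remaining half. It uses $\operatorname{poly}(n,m,\nu)$ arithmetic operations. With probability at least $1-\delta'$, its output $\hat\phi$ satisfies $|\hat\phi-\phi|\le\eta\phi$ on $\mathbb R^n$.*

**Proof.** *Step 1: a dominating subset.* For an index set $I$, write $W_I=\sum_{l\in I}G_lG_l^\top$. We claim that every finite family contains a set $I$ with $|I|\le2n-1$ and $G_iG_i^\top\preceq3W_I$ for all $i\notin I$.

Assume that the family has at least $2n$ members, and work in the span of their columns. Run Gram–Schmidt with column pivoting on all columns, and let $\beta_j$ be the pivot lengths. Start with $2n-1$ indices whose matrices include the pivot columns. Then $\det W_I\ge\prod_j\beta_j^2$.

In the Gram–Schmidt basis, the $j$th coordinate of every column has modulus at most $\beta_j$. By Hadamard's inequality, every set of $2n-1$ indices has determinant at most $\prod_j(2nm\beta_j^2)$.

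Now perform Fedorov-type exchanges. If some $i$ violates the claim, add it to $I$. This multiplies the determinant by more than 4. The $2n$ numbers $\operatorname{tr}(G_l^\top W_I^{-1}G_l)$ sum to at most $n$, so one of them is at most $\frac12$. Removing that index multiplies the determinant by at least $\frac12$. Each exchange therefore doubles the determinant, and the process stops after at most $n\log_2(2nm)$ exchanges.

*Step 2: random halving.* Remove $\ell$ such sets $I_1,\dots,I_\ell$ in succession and keep them. If no unit remains, we are done. Keep one further unit if needed to make the remaining number even.

For each remaining $i$ and each $j$, (6) and subadditivity give
$$\psi(G_i^\top p)\le3\kappa\sum_{l\in I_j}H(|G_l^\top p|).$$
Averaging over $j$ yields $\psi(G_i^\top p)\le3\kappa\phi(p)/\ell$.

Pair the remaining units. In each pair, delete one unit at random and double the other. The error $E=\hat\phi-\phi$ at a fixed $p$ is a sum of independent random signs whose squared coefficients add up to at most $3\kappa\phi(p)^2/\ell$. Hoeffding's inequality gives
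$$\Pr\{|E(p)|>\eta\phi(p)/4\}\le2e^{-\eta^2\ell/(96\kappa)} . \tag{8}$$

*Step 3: uniformity in $p$.* Restrict $p$ to the span of all columns, and put $\phi_H(p)=\sum_iH(|G_i^\top p|)$. Let $\bar\beta$ be the smallest power of two that is at least $N\kappa^2/\eta$.

For $\beta\in\{1,2,4,\dots,\bar\beta\}$, the set $D=\{\phi_H\le\beta\}$ is the unit ball of a norm. On $2D$ we have $0\le\phi\le4\kappa\beta$ and $0\le\hat\phi\le8\kappa\beta$. By convexity, these upper bounds are Lipschitz constants of $\phi$ and $\hat\phi$ on $D$ in that norm.

Choose a net of mesh $\eta/(104\kappa)$ in the shell $\{\beta/2\le\phi_H\le\beta\}$, with at most $(312\kappa/\eta)^n$ points. By (8) and the choice of $\ell$, with probability at least $1-\delta'$ we have $|E|\le\eta\phi/4$ on all these nets. On each shell it follows that
$$|E(p)|\le\frac\eta4\phi(p)+13\kappa\beta\,\frac{\eta}{104\kappa}\le\frac\eta2\phi(p).$$

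On $\{\phi_H\le\frac12\}$ both $\phi$ and $\hat\phi$ are quadratic forms, so the bound extends there by homogeneity. Every remaining point is $cq$ with $c\ge1$ and $\phi_H(q)=\bar\beta$. By (7),
$$|E(cq)|\le c|E(q)|+cN\kappa^2/2\le c\,\eta\,\phi(q)\le\eta\,\phi(cq).\qquad∎$$

**Algorithm 1 (Doubling).** *Input:* $A$, $B$, $\kappa$, a horizon $N=2^L\ge2$, and $\varepsilon,\delta\in(0,\frac12)$.

1. Set $\eta=\varepsilon/(8L)$, $\delta'=\delta/(2L(L+1))$ and $\tilde\Psi_0(p)=\psi(B^\top p)$.
2. For $k=0,\dots,L-1$:
   - Form the network $\tilde\Psi_k(p)+\tilde\Psi_k((A^{2^k})^\top p)$.
   - Group its units by weight and apply Lemma 2 to every group.
   - Regroup and apply Lemma 2 to every group once more. Call the result $\tilde\Psi_{k+1}$.
3. Return $\Psi_k=(1+\eta)^{-2k}\tilde\Psi_k$ for $k=0,\dots,L$.

For $1\le\tau\le N$, write $\tau=2^{k_1}+\dots+2^{k_r}$ with $k_1>\dots>k_r$. Put $s_j=\sum_{i<j}2^{k_i}$ and define
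$$\hat\Phi_\tau(p)=\sum_{j=1}^r\Psi_{k_j}\big((A^{s_j})^\top p\big),\qquad\hat\Phi_0=0. \tag{9}$$

**Theorem 1.** *Under A1, Algorithm 1 returns networks with at most*
$$M=O\Big(\frac{\kappa nL^4}{\varepsilon^2}\Big[n\ln\frac{\kappa L}{\varepsilon}+\ln\frac1\delta\Big]\Big)$$
*units in total, with an absolute implied constant. Its number of arithmetic operations is polynomial in this bound and in $m$. With probability at least $1-\delta$, for all $p$ and all $1\le\tau\le N$,*
$$(1-\varepsilon/2)\,\Phi_\tau(p)\le\hat\Phi_\tau(p)\le\Phi_\tau(p), \tag{10}$$
$$\hat\Phi_\tau(p)\le\hat\Phi_{\tau-1}(p)+\psi\big((A^{\tau-1}B)^\top p\big). \tag{11}$$

**Proof.** Halving preserves total weight. Hence the weights of $\tilde\Psi_k$ are powers of two that sum to $2^k$, and there are at most $k+1$ groups, each with at most $N$ units.

Put $M_0=2n\ell$, and suppose that each group of $\tilde\Psi_k$ has at most $3M_0$ units. After merging, each group has at most $6M_0$. In one round, a group keeps at most $M_0$ units and receives at most half of the group below it. So its size is at most $4M_0$ after the first round and at most $3M_0$ after the second.

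The total size is therefore $O(M_0L^2)$, which is the stated bound. The operation count follows from Lemma 2, with $A^{2^k}$ computed by repeated squaring.

Lemma 2 is called at most $2L(L+1)$ times, so all calls succeed with probability at least $1-\delta$. In that event,
$$\Big(\frac{1-\eta}{1+\eta}\Big)^2\Sigma_k\le\Psi_{k+1}\le\Sigma_k,\qquad\Sigma_k(p)=\Psi_k(p)+\Psi_k\big((A^{2^k})^\top p\big). \tag{12}$$
Induction gives $(1-4\eta L)\Phi_{2^k}\le\Psi_k\le\Phi_{2^k}$. Summing over the blocks in (9) proves (10).

For (11), apply the upper bound in (12) to the last block of (9), then to the second of the two resulting blocks, and so on. This replaces the block of length $2^{k_r}$ by blocks of lengths $2^{k_r-1},\dots,2,1$ and one further unit at position $\tau-1$. Apart from that unit, the result is exactly $\hat\Phi_{\tau-1}$. ∎

### 3.3 Suboptimal control law

Let $\lambda=1-\varepsilon/(4N)$. For $0\le\tau\le N$, define
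$$\Theta_\tau(p)=\lambda^\tau\Big[\lambda^N\hat\Phi_N(p)+\hat\Phi_\tau\big((A^N)^\top p\big)\Big],$$
$$\hat J_\tau(x)=\min\{\Theta_\tau^\#(y):\ A^{N+\tau}x+y\in\mathcal S\}. \tag{13}$$
By (4), $\hat J_\tau$ is the value function of a convex quadratic program (QP), so it is convex and PWQ on a polyhedral domain.

A counter $\tau\in\{1,\dots,N\}$ runs down cyclically: $\tau^+=\tau-1$ if $\tau>1$, and $\tau^+=N$ if $\tau=1$. The control law is
$$u_t=\arg\min_{u\in\mathcal U}\ \tfrac12|u|^2+\hat J_{\tau_t^+}(Ax_t+Bu),\qquad\tau_{t+1}=\tau_t^+ . \tag{14}$$

## 4 Analysis of the proposed method

### 4.1 Stability analysis

**Theorem 2.** *Suppose that A1, (10) and (11) hold, and that $N\ge n$. Then, for all $x$ and $1\le\tau\le N$,*
$$J_{2N}^*(x)\le\hat J_\tau(x)\le(1-\varepsilon)J_N^*\Big(\frac x{1-\varepsilon}\Big), \tag{15}$$
$$\min_{u\in\mathcal U}\big\{\tfrac12|u|^2+\hat J_{\tau^+}(Ax+Bu)\big\}\le\lambda\hat J_\tau(x). \tag{16}$$
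*For every initial counter and every $x_0\in(1-\varepsilon)X_N$, problem (14) is recursively feasible, $x_t\to0$ exponentially, and*
$$\tfrac12\sum_{t=0}^\infty|u_t|^2\le(1-\varepsilon)J_N^*\Big(\frac{x_0}{1-\varepsilon}\Big). \tag{17}$$
*The origin is locally exponentially stable, uniformly in the counter.*

The right side of (17) equals $1/(1-\varepsilon)$ times the optimal value of (3) with input set $(1-\varepsilon)\mathcal U$.

**Proof.** Since $\lambda^{2N}\ge1-\varepsilon/2$, inequality (10) gives $(1-\varepsilon)\Phi_{N+\tau}\le\Theta_\tau\le\Phi_{N+\tau}$. Conjugation reverses inequalities. Together with (5) and the monotonicity of $J_N^*$ in $N$, this proves (15).

By (11),
$$\Theta_\tau(p)\le\lambda\big[\Theta_{\tau-1}(p)+\psi((A^{N+\tau-1}B)^\top p)\big].$$
Conjugating and using Lemma 1, we obtain
$$\lambda\Theta_\tau^\#(y)\ge\min_{u\in\mathcal U}\big\{\tfrac12|u|^2+\Theta_{\tau-1}^\#(y-A^{N+\tau-1}Bu)\big\}.$$
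Minimizing over the admissible $y$ in (13) gives (16) with $\hat J_{\tau-1}$ on the left.

For $\tau=1$ it remains to show that $\hat J_N\le\hat J_0$. We have $\Theta_N(p)=\lambda^{2N}\hat\Phi_N(p)+\Theta_0((A^N)^\top p)$. Take variables $v_i$ that are feasible for $\hat J_0(x)$. Use them in the second group of units of $\Theta_N$, and use zero in the first group. The cost is unchanged, and the choice is feasible because $A^N\mathcal S\subseteq\mathcal S$. This proves (16).

Put $V_t=\hat J_{\tau_t}(x_t)$. By (15), $V_0$ is finite. By (16), $\frac12|u_t|^2+V_{t+1}\le\lambda V_t$. Recursive feasibility and (17) follow, and $V_t\le\lambda^tV_0$.

Since $A$ is invertible on the range of $\Pi$, there is $c>0$ with $J_{2N}^*(x)\ge c|\Pi x|^2$. So $u_t$ and $\Pi x_t$ decay exponentially. The component $(I-\Pi)x_t$ obeys stable dynamics driven by $u_t$. Hence $|x_t|\le c'\mu^t(|x_0|+\sqrt{V_0})$ for constants $c'$ and $\mu<1$.

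Finally, the dynamics on the range of $\Pi$ are controllable and $N\ge n$. So (15) gives $V_0=O(|x_0|^2)$ near the origin. ∎

**Remark 1.** The construction also gives a terminal cost with feature (F1) for any state weight $Q\succeq0$. Choose a nonnegative quadratic form $V$ on $\mathcal S$ with $V(Az+b)\le V(z)-2z^\top Qz+c''|b|^2$ for $z,b\in\mathcal S$. By (16), $\hat J_\tau$ decreases by at least $\frac12|u|^2+(1-\lambda)c|\Pi x|^2$ per step. For large $\gamma$, the function $\gamma\hat J_\tau(x)+V((I-\Pi)x)$ therefore satisfies the Bellman inequality for the stage cost $x^\top Qx+\frac12|u|^2$. Near-optimality is claimed only for input energy.

### 4.2 Complexity analysis

The controller stores $M$ units, the matrices $A^{2^k}$ and an $L$-bit counter. Each $\Theta_\tau$ has at most $2M$ units and is assembled from the stored ones by (9). By (4), problem (14) is a QP with at most $m(2M+1)$ variables, whose input blocks are coupled only by at most $n$ equalities. Standard MPC has $mN$ input variables.

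The factor $\log N$ can be removed if the controller stores a costate instead of a counter.

**Assumption A2:** $\mathcal U=[-1,1]^m$, and $A$ has no eigenvalue on the unit circle.

Stable modes decay under exponentially decaying inputs, so it suffices to control $\Pi x$. We may therefore assume that all eigenvalues lie outside the closed unit disc and that $(A,B)$ is controllable. Put $F=A^{-1}$ and $G_t=F^{t+1}B$, and choose coordinates in which $\sum_{t\ge0}G_tG_t^\top=I$.

**Theorem 3.** *Suppose that A1 and A2 hold. Let $\varepsilon\in(0,\frac12)$ and $\theta=1-\varepsilon/2$. There is a network $\tilde\Phi(p)=\sum_ir_iH(|w_i^\top p|)$ with $r_i>0$ and*
$$O\big(mn^7\varepsilon^{-2}\ln(mn/\varepsilon)\big)$$
*units, with an absolute implied constant, such that the following holds. For every $x_0\in(1-\varepsilon)\bar X$, the controller*
$$p_0\in\arg\min_p\{\theta\tilde\Phi(p)-p^\top x_0\},\qquad p_{t+1}=F^\top p_t,$$
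$$u_t=-\theta\operatorname{sat}(G_0^\top p_t)-G_0^\top\big(x_t-\theta\nabla\tilde\Phi(p_t)\big)$$
*is well defined, satisfies $u_t\in\mathcal U$, and drives $x_t$ to zero exponentially.*

**Proof.** *Step 1: sampling the gradient.* Let $Z=\{\sum_tG_tv_t:v_t\in\mathcal U\}$, which contains $\bar X$. Let $\|\cdot\|_Z$ be the norm with unit ball $Z$. Then $\|Fy\|_Z\le\|y\|_Z$.

Let $g$ range over the nonzero columns of all $G_t$. The support function of $Z$ is $h(q)=\sum_g|g^\top q|$. Define
$$\Gamma(p)=\sum_gg\operatorname{sat}(g^\top p)=G_0\operatorname{sat}(G_0^\top p)+F\,\Gamma(F^\top p).$$

Choose $q_1,\dots,q_n$ in $\{h\le1\}$ with maximal absolute determinant. Then $h(q_j)=1$, and Cramer's rule gives $\|y\|_Z\le\sum_j|q_j^\top y|$. The numbers $\pi_g=\frac1n\sum_j|q_j^\top g|$ form a probability distribution. Draw $M$ columns $g_i$ independently from it, and put
$$\hat\Gamma(p)=\frac1M\sum_{i=1}^M\frac{g_i}{\pi_{g_i}}\operatorname{sat}(g_i^\top p).$$

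We have $\operatorname{sat}(s)=\frac12\int_{-1}^1\operatorname{sgn}(s-b)\,db$, where $\operatorname{sgn}0=1$. So $\sup_p\|\hat\Gamma(p)-\Gamma(p)\|_Z$ is at most the largest sampling error over the functions
$$g\mapsto\operatorname{sgn}(g^\top p-b)\sum_j\sigma_jq_j^\top g/\pi_g,\qquad\sigma\in\{\pm1\}^n .$$
These functions are bounded by $n$. By the bound on sign patterns of half-spaces, they have at most $K=2^n(M+1)^{n+1}$ restrictions to any $M$ points. For such a class, symmetrization and Massart's lemma bound the expected largest error by $2n\sqrt{2\ln K/M}$ [20, Ch. 3].

Hence some sample of the stated size satisfies
$$\|\hat\Gamma(p)-\Gamma(p)\|_Z\le\zeta:=\frac{\varepsilon}{20n^2\sqrt m}\qquad\text{for all }p .$$
Let $\tilde\Phi$ be the network with $M+m$ units whose gradient is $G_0\operatorname{sat}(G_0^\top p)+F\hat\Gamma(F^\top p)$.

Its slope at infinity in a direction $p$ is at least $(1-\zeta)h(p)$. Since $\theta(1-\zeta)>1-\varepsilon$, the minimizer $p_0$ exists, and $x_0=\theta\nabla\tilde\Phi(p_0)$.

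*Step 2: the tracking error.* We have $FF^\top+G_0G_0^\top=I$, so $C=(I-F^\top F)^{1/2}$ is defined. Moreover, $\sum_{a\ge0}(F^a)^\top C^2F^a=I$. Put
$$e_t=x_t-\theta\Gamma(p_t),\qquad d_t=\theta(\hat\Gamma-\Gamma)(p_{t+1}).$$
Then $\|d_t\|_Z\le\zeta$, and the second term of $u_t$ is $v_t=-G_0^\top(e_t-Fd_t)$. Substitution gives
$$e_0=Fd_0,\qquad e_{t+1}=A(e_t+G_0v_t)=F^\top e_t+C^2d_t. \tag{18}$$

*Step 3: a gain bound independent of the plant.* As in the Boyd–Doyle comparison of peak and RMS gains [19], split each power of $F$ in the middle and apply the Cauchy–Schwarz inequality:
$$\sum_t\|CG_t\|\le\sum_t\|CF^{\lceil t/2\rceil}\|_F\,\|G_{\lfloor t/2\rfloor}\|_F\le2n .$$
Consequently $|Cy|\le2n\sqrt m\,\|y\|_Z$ for all $y$. From (18),
$$G_0^\top e_t=\sum_{a\ge0}(CG_{t+a})^\top CF^ae_0+\sum_{s<t}(CG_{t-1-s})^\top Cd_s .$$
Each sum has norm at most $4n^2\sqrt m\,\zeta$.

Also $F^\top G_0G_0^\top F=F^\top F-(F^\top F)^2\preceq C^2$, so $|G_0^\top Fd_t|\le2n\sqrt m\,\zeta$. Thus $|v_t|\le10n^2\sqrt m\,\zeta=\varepsilon/2$, and $u_t\in\mathcal U$.

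Finally, $p_t\to0$ exponentially, and both $\Gamma$ and $\hat\Gamma$ are Lipschitz and vanish at zero. So $d_t$ decays exponentially. By (18), so do $e_t$, $x_t$ and $u_t$. ∎

## 5 Examples

Two families of examples show the role of the costate and of the restriction to input costs.

### 5.1 Example 1: a network in state space needs exponential width

When $\bar X$ is not imposed as an explicit constraint, [1, Corollary 1] certifies a sublevel set of (1) as a domain of attraction. Any such set must lie in $\bar X$.

**Theorem 4.** *For every $\rho\ge1$ there is $c>0$ such that, for infinitely many $n$, some plant with $A=2I$, $m=O(n)$ and $\mathcal U=[-1,1]^m$ has the following property. Every network (1) with a sublevel set $\Omega$ satisfying $\bar X/\rho\subseteq\Omega\subseteq\bar X$ has $M\ge e^{cn}$.*

The proof compares random vectors through their one-dimensional projections, an order studied in [22].

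**Proof.** *Step 1: two random vectors in fixed dimension.* Put $a=16\rho$ and $\eta=1/(32a^2)$. Choose $d>3$ with $4e^{-3(d-3)/(32a^2)}\le\eta$.

A coordinate $\xi$ of a uniform unit vector in $\mathbb R^d$ has density $g(t)\propto(1-t^2)_+^{(d-3)/2}$. It satisfies $g(2t)\le e^{-3(d-3)t^2/2}g(t)$. With $\omega(s)=\mathbb E(\xi-s)_+$, we obtain
$$\omega(2s)=4\int(t-s)_+\,g(2t)\,dt\le\eta\,\omega(s)\qquad\text{for }s\ge\frac1{4a}. \tag{19}$$

Put $\mu=\omega(\frac12)/(2a)$, and define two rotation-invariant random vectors in $\mathbb R^d$:

- $X_1$ has length $2a$ with probability $\mu\eta$, and length $1$ otherwise.
- $Y_1$ has length $a$ with probability $\mu$, and is zero otherwise.

For all $b\ge0$,
$$\mu a\,\omega(b/a)\le2\mu\eta a\,\omega\big(b/(2a)\big)+(1-\mu\eta)\,\omega(b).$$
For $b\ge\frac12$ this follows from (19), and for $b\le\frac12$ from the choice of $\mu$. It says that $\mathbb E(w^\top Y_1-b)_+\le\mathbb E(w^\top X_1-b)_+$ for unit $w$. By symmetry, the same holds for $b<0$. Hence $\mathbb E\varphi(w^\top Y_1)\le\mathbb E\varphi(w^\top X_1)$ for every convex $\varphi$ and every $w$.

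Let $n=dk$, and let $X,Y\in\mathbb R^n$ consist of $k$ independent copies of $X_1$ and $Y_1$, respectively. Replacing one block at a time gives
$$\mathbb E\varphi(w^\top Y)\le\mathbb E\varphi(w^\top X)\qquad\text{for all convex }\varphi\text{ and all }w\in\mathbb R^n. \tag{20}$$

*Step 2: the plant.* Put $R_0=2a\sqrt{2\mu\eta k}$ and $K=(\mathbb B_d)^k+R_0\mathbb B_n$, where subscripts give dimensions. A Euclidean ball in $\mathbb R^l$ is approximated within a factor 2 by a centered zonotope with $O(l)$ generators [21]. So there is $B$ with $O(n)$ columns and $K\subseteq B\mathcal U\subseteq2K$. For $A=2I$ we have $\bar X=\operatorname{int}B\mathcal U$.

By Chernoff's bound, there is $c_1=c_1(\rho)>0$ such that each of the following holds with probability at least $1-e^{-c_1k}$:

- $X$ has at most $2\mu\eta k$ long blocks, and hence $X\in K$.
- $Y$ has at least $\mu k/2$ nonzero blocks. Then $Y/(8\rho)$ has distance at least $\sqrt{\mu k/2}>R_0$ from $(\mathbb B_d)^k$, and hence $Y\notin8\rho K$.

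*Step 3: counting units.* Let $\Omega=\{\hat J\le\chi\}$ and $f(x)=\hat J(x/\rho)/\chi$. Then $f\le1$ on $K$, and $f>1$ outside $2\rho K$. Since $f$ is convex and $f(0)=0$, we have $f>4$ outside $8\rho K$.

Write $f$ in the form (1) with $|w_i|=1$. Let $f_0$ be obtained by deleting the units with $-b_i>R_0/2$. By Hoeffding's inequality, each deleted unit is active at $Y$ with probability at most $e^{-R_0^2/(8a^2)}=e^{-\mu\eta k}$. Therefore
$$\mathbb Ef_0(Y)\ge4\big(1-e^{-c_1k}-Me^{-\mu\eta k}\big).$$

Since $R_0\mathbb B_n\subseteq K$, each remaining unit has $r_i\le4/R_0^2$, and the quadratic term is at most $|x|^2/R_0^2$. As $|X|\le2a\sqrt k$, each of the at most $M+1$ terms of $f_0(X)$ is bounded by $2/(\mu\eta)$. Therefore
$$\mathbb Ef_0(X)\le1+\frac{2(M+1)}{\mu\eta}\,e^{-c_1k}.$$

The function $f_0$ is a sum of convex functions of linear forms, so (20) gives $\mathbb Ef_0(Y)\le\mathbb Ef_0(X)$. For large $k$, this forces $M\ge e^{cn}$ with $c=c(\rho)>0$. ∎

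These plants satisfy A1 and A2, so Theorems 1–3 give controllers of polynomial size for them. Theorem 4 concerns certificates. It does not exclude that a small network (1) stabilizes without one.

### 5.2 Example 2: a running state cost

**Proposition 1.** *Fix an integer $\rho\ge1$. Consider a rational stabilizable single-input plant, an initial state, a horizon $N$ in binary, a number $c$, and the cost $\sum_{t\le N}|x_t|^2+\sum_{t<N}u_t^2$. It is NP-hard to distinguish between the following cases:*

*(i) some input with $|u_t|\le1$ has cost at most $c$;*

*(ii) every input with $|u_t|\le\rho$ has cost greater than $\rho c$.*

**Proof.** Let $f$ be an average of signed monomials $\pm z_iz_jz_k$ on $\{\pm1\}^l$. For every fixed small $\alpha>0$, it is NP-hard to distinguish $\max f\le\alpha$ from $\max f\ge1-\alpha$ [23]. Since $f$ is odd, $\max f=\max|f|$. Take $\alpha=1/(2\rho+3)$.

We use an encoding by primes, as in [24]. Let $N$ be the product of the first $l$ primes. Put $z_i(t)=-1$ if the $i$th prime divides $t$, and $z_i(t)=1$ otherwise. By the Chinese remainder theorem, every assignment occurs at some $t<N$.

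Each monomial has polynomially bounded period. So the signal $y_t=(1-\frac1{2N})^tf(z(t))/\alpha$ is the output of damped cyclic shift registers of polynomial total length, with entries bounded by one. Add one state $\xi_{t+1}=\rho c\,(u_t-y_t)$ with $\xi_0=0$, where $c=2(N+1)n$ and $n$ is the total dimension.

If $\max f\le\alpha$, the input $u_t=y_t$ gives (i). If $\max f\ge1-\alpha$, then $|y_t|\ge\rho+1$ for some $t<N$. Hence $|\xi_{t+1}|\ge\rho c$ whenever $|u_t|\le\rho$, which gives (ii). ∎

## 6 Conclusions and future work

For input-constrained linear systems, one convex PWQ hidden layer in costate space replaces a horizon of length $N$ at a size polynomial in the dimension and in $\log N$. The Bellman inequality holds exactly, and the domain of attraction and the input energy are nearly those of the long-horizon problem. The corresponding layer in state space can need exponential width to provide a sublevel-set certificate.

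The results have limitations. State constraints are not treated, and near-optimality does not cover running state costs. The construction is randomized and its cost is counted in exact arithmetic. The constants are large, so the bounds describe scaling rather than a tuned implementation. Both controllers have memory, either a counter or a costate. Whether a memoryless time-invariant controller of the same size exists remains open.
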